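\documentclass[letterpaper,UKenglish,numberwithinsect]{lipics-v2021}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{amsmath,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\FwA}{\textsc{FwA}}
\newcommand{\Sweep}{\textsc{Sweep}}

\title{Flooding with Absorption on a Memory Budget: A Square-Root Law for Bandits with Duplicated Rewards}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Flooding with Absorption on a Memory Budget}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Distributed algorithms}
\keywords{multi-armed bandits, flooding, duplicate suppression, memory lower bounds}
\nolinenumbers

\begin{document}
\maketitle

\begin{abstract}
Agents that share bandit rewards by flooding can receive one reward over many routes. Flooding with Absorption, the protocol of Lee, Schmid and Yun for heterogeneous bandits, removes the copies with a buffer of $\gamma N$ identifiers, where $N$ is the number of agents and $\gamma$ the time-to-live. We determine how far this memory can be reduced on dynamic networks. Consider a two-armed agent with $s$ bits of memory who is supplied with $n$ samples of each arm per round, each arriving at most $D$ times. We first give a simple filter whose regret bound is $O(\min\{D,\lceil\sqrt{\gamma n/s}\,\rceil\})$ times that of perfect duplicate removal, once $s$ can hold $O(\gamma)$ counters. We then prove a matching lower bound for all $s$-bit policies. For $n=\Theta(N)$, the full benefit of sharing therefore takes $\Theta(\gamma N)$ bits, but a $k$ times smaller memory costs only a factor $\sqrt k$ in gap-dependent regret and $k^{1/4}$ in minimax regret. Lastly, the same proofs show that $n$ samples streamed with arbitrary repetitions are worth $\Theta(\sqrt{ns})$ samples to an $s$-bit estimator of their mean, for $\log n\lesssim s\le n$.
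\end{abstract}

\section{Introduction}

In a cooperative multi-armed bandit, agents reduce their regret by learning from each other's rewards~\cite{kolla}. The gain can be especially large when arm sets differ~\cite{yang}, because an arm that one agent must explore may be played all the time by others~\cite{wang}. On an unknown or changing network, the simplest way to share these rewards is to flood them. Lee, Schmid and Yun~\cite{lsy} proposed \textsc{Flooding with Absorption} (\FwA), in which a message travels for at most $\gamma$ hops and stops at any agent who holds the arm it describes.

Flooding delivers copies, and an agent who counts every copy gives too much weight to a few rewards. In \FwA, each agent therefore remembers the last $\gamma N$ message identifiers~\cite[Section~3.1 and Remark~4.1]{lsy}. This buffer grows with the whole network, whereas the learning rule needs only two numbers per arm. We ask how much of it is needed for learning.

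Earlier work answers neighboring questions. Recognizing the last $m$ items of a stream, even with small constant error, takes $\Theta(m)$ bits~\cite{bloom,naor}, but a learner need not recognize individual items. Distinct sampling~\cite{gibbons} and duplicate-insensitive sketches~\cite{considine,nath} give accuracy about $1/\sqrt s$ with $s$ bits, which is optimal for counting distinct items~\cite{indyk}. That lower bound concerns a statistic of the given stream. It does not apply to the mean of the distribution behind the stream, and we will do much better. Work on flooding with little memory~\cite{hussak,austin,parzych} studies delivery and termination. Memory bounds for coin and bandit problems~\cite{braverman,huang} assume that every observation is fresh.

\medskip
\noindent\emph{Contributions.}
We determine, up to constant factors, the trade-off between memory and regret for two-armed agents who are supplied with samples by \FwA{} on a dynamic network. We know of no earlier bound of this kind.

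On the algorithmic side, we give a filter that never accepts a sample twice. Its loss in sample size is the square root of the loss of distinct sampling (Theorem~\ref{thm:upper}). Our main result is that no policy does better, however it processes the rewards (Theorem~\ref{thm:lower}). In particular, the buffer of~\cite{lsy} is optimal up to the length of an identifier if only a constant factor in regret may be lost.

The lower bound rests on a change of measure that turns a bias in the \emph{rewards} into a bias in the \emph{wiring} of the network. Detecting the latter is a problem of estimating correlations with limited communication. For that step we adapt an inequality of Hadar, Liu, Polyanskiy and Shayevitz~\cite{hlps}, which builds on Liu, Cuff and Verd\'u~\cite{lcv}.

\section{System Model}
\label{sec:model}

There are $N$ agents. In round $t=1,2,\dots$ they are linked by an undirected graph $\mathcal G_t$, and the sequence of graphs is fixed in advance. Agent $v$ holds a set $\mathcal K_v$ of arms and pulls one in every round. A pull of arm $a$ produces a \emph{sample}, whose reward is an independent variable in $\{-1,1\}$ with mean $\mu_a$.\footnote{Rewards in $[-1,1]$ reduce to this case by randomized rounding at the source.} The regret $R^v(T)$ is the sum, over the first $T$ rounds, of the gap between the best mean in $\mathcal K_v$ and the mean of the arm pulled. The group regret is $R(T)=\sum_vR^v(T)$.

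Samples are shared by \FwA. A sample is sent to all neighbors in the round in which it is drawn. A recipient who holds its arm \emph{absorbs} it. Any other recipient relays it in the next round to all her current neighbors except the sender. Messages never wait, and they expire after $\gamma$ hops. Our results hold whether or not relays drop samples that they have relayed before.

A message lists the arm, the reward, the last sender, the remaining time-to-live and an identifier. The identifier consists of the source's name, the round, and an independent uniform \emph{tag} of $O(\log N)$ bits, which stands in for the hash value of~\cite{lsy}. Our algorithm does not use the name. Our lower bound lets the agent use every field, so it also covers identifiers obtained by hashing them.

In each round an agent receives one \emph{batch} from each neighbor, in the order of the senders' names, and relays keep messages in first-in-first-out order. Hence the arrival times and relative order of the copies of one round's samples depend only on the network and on the arms pulled in that round.

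\begin{definition}
An \textbf{$s$-bit policy} keeps a state in $\{0,1\}^s$ and chooses arms as a function of that state. It updates the state after each of its own rewards, and after each batch using the messages absorbed from it. The functions are arbitrary. They may depend on the round, the sender, the arm sets and a free random string, but not on the graphs or the means.
\end{definition}

Thus we charge only for memory used in learning. Relaying is done by the protocol and is free. Two parameters describe what the network delivers.

\begin{definition}
A round is \textbf{rich} for $(v,a)$ if $v$ eventually absorbs at least $n$ distinct samples of $a$ drawn in that round. Agent $v$ is \textbf{$n$-supplied} if, for every $a\in\mathcal K_v$ and every $t$, at least $t/4$ of the first $t$ rounds are rich for $(v,a)$. She has \textbf{multiplicity} at most $D$ if no sample of her arms can reach her more than $D$ times.
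\end{definition}

We allow $D=\infty$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\section{Duplicate Suppression and Its Cost}

Consider an $n$-supplied agent with two arms whose means differ by $\Delta$. If she counts each sample once, she separates the arms in about $1/(n\Delta^2)$ rounds, apart from the delay $\gamma$. Her regret is then of order $1/(n\Delta)$.

There are two evident ways to save memory. She can count every copy. If half of the copies come from $n/D$ popular samples, this multiplies the variance by about $D$. Alternatively, she can ignore all tags outside a range small enough to track exactly, as in distinct sampling. Since samples from $\gamma$ rounds are in flight, this loses a factor of about $\gamma n/s$. We show that the true loss is
\begin{equation}
\label{eq:d}
d:=\min\Bigl\{D,\ \bigl\lceil\sqrt{\gamma n/s}\,\bigr\rceil\Bigr\}.
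\end{equation}

\section{A Filter for Small Memories: \Sweep}

Distinct sampling remembers every sample that it has accepted. The agent may instead forget a range of tags, provided that she never accepts from this range again. \Sweep{} (Algorithm~\ref{alg:sweep}) reads a tag as a pair in $[L]\times[w]$, and moves a Bloom filter~\cite{bloom} with one hash function through the $L$ ranges. It accepts a fraction of about $1/L$ of the new samples and has room for $wL/2$ in total. Taking $L\approx\sqrt{n/w}$ gives about $\sqrt{nw}$ samples. The same balance appears in the online selection of an increasing subsequence~\cite{samuels}.

\begin{algorithm}[t]
\caption{\Sweep, for the samples of one arm drawn in one round}
\label{alg:sweep}
$\ell\gets1$; create a bitmap of $w$ zeros\;
\ForEach{arriving message, with tag $(i,k)\in[L]\times[w]$}{
  \If{$i=\ell$ and bit $k$ is zero}{
    accept the message and set bit $k$\;
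    \lIf{$w/2$ bits are set}{clear the bitmap and set $\ell\gets\ell+1$}
  }
}
\end{algorithm}

\subsection{Regret Bound of \Sweep}

The agent keeps a sum and a count for each arm. She pulls the arm with the larger average, taking an empty average to be zero. If $d=D$, she counts every absorbed copy. Otherwise she runs one filter for each arm and each of the last $\gamma$ rounds, and counts the accepted messages. Here $w$ is the largest power of two not exceeding $\min\{s/(4\gamma),2n\}$, and $L\ge1$ is the smallest power of two with $wL^2\ge n$.

\begin{theorem}
\label{thm:upper}
Let $n\le N$ and $s\ge C(\gamma\log N+\log T)$. The rule above is an $s$-bit policy up to time $T$. If it is used by an agent $v$ with two arms, gap $\Delta>0$ and multiplicity at most $D$, then, whatever policies the other agents follow,
\[
\E\bigl[R^v(T)\,\mathbf 1\{v\text{ is $n$-supplied}\}\bigr]\le C\Bigl(\frac{d}{n\Delta}+\gamma\Delta\Bigr).
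\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\begin{remark}
The accepted samples are not a uniform subset, because samples that arrive often are favored. This does no harm, since routes do not depend on rewards. It is the reason that \Sweep{} can pass the $1/\sqrt s$ barrier of duplicate-insensitive sketches.
\end{remark}

\section{Regret Lower Bound}

A policy need not filter at all. It might sum all copies and then subtract an estimate of the contribution of the popular samples. Our main theorem shows that no such method helps.

\begin{theorem}
\label{thm:lower}
Let $n,D,T\ge1$, $s\ge\gamma\ge2$ and $0<\Delta\le1/64$. There is a set of $O(n+\gamma d)$ agents, of whom $n$ hold the same two arms and the rest hold one arm each, with the following property. For any $s$-bit policies there are a dynamic network and means such that every two-armed agent is $n$-supplied, has multiplicity at most $D$ and has gap $\Delta$, and
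\[
\E[R(T)]\ge c\,\min\Bigl\{n\Delta T,\ \frac d\Delta\Bigr\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Each agent receives $d$ batches, in which popular samples are mixed with samples that appear only once. We show that a biased arm is hard to tell from a fair arm whose popular samples are repeated slightly more often when they are negative. In the latter world every single batch is exactly fair. The signal lies only in the overlaps between batches, and with $s$ bits each batch reveals as much about it as $O(s)$ fresh samples would.

The two theorems together give the optimal group regret. Let $C_0$ be a large absolute constant.

\begin{corollary}
\label{cor:group}
Let $2\le\gamma\le\sqrt n$ and $C(\gamma\log n+\log T)\le s\le\gamma n$. Consider instances with at most $C_0n$ agents, each of whom either holds one arm, or holds two and is $n$-supplied. The best worst-case group regret of $s$-bit policies is
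\begin{enumerate}
\item $\Theta\bigl(\Delta^{-1}\sqrt{\gamma n/s}\bigr)$, if all gaps equal $\Delta\le\min\{1/64,(\gamma n)^{-1/2}\}$ and $T\ge\Delta^{-2}$;
\item $\Theta\bigl(\sqrt{nT}\,(\gamma n/s)^{1/4}\bigr)$, if the gaps are arbitrary and $T\ge\gamma^2n$.
\end{enumerate}
\end{corollary}

The law also has a form that involves neither bandits nor networks.

\begin{corollary}
\label{cor:stream}
Suppose that between $n$ and $C_0n$ independent $\pm1$ samples with a common unknown mean are streamed with their names and tags. Each appears between $1$ and $D$ times, in a worst-case pattern fixed before values and tags are drawn. For $n\ge2$ and $s\ge C\log n$, the minimax mean squared error of one-pass estimators with $s$ bits of memory is
\[
\Theta\Bigl(\frac1n\min\bigl\{D,\lceil\sqrt{n/s}\,\rceil\bigr\}\Bigr).
\]
\end{corollary}

In particular, with fewer than $n/D^2$ bits, nothing improves on averaging all copies by more than a constant factor.

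\section{Conclusion}

We have determined how the regret of a well-supplied two-armed agent under \FwA{} depends on her memory. On dynamic networks, the $\gamma N$ buffer can be compressed to order $\gamma N$ bits with only a constant-factor loss, and no further. Below that size the regret follows a square-root law, which \Sweep{} attains.

The result concerns agents whose arms are explored for them by others, and says nothing about the coefficient of $\log T$ for agents who must explore by themselves. The lower bound uses changing links. It also uses single-armed suppliers, who cannot signal through their choice of arm. We leave open whether the law holds on static networks, and how it depends on the number of arms.

\appendix

\section{Proof of Theorem~\ref{thm:upper} -- Regret Upper Bound}
\label{app:upper}

The bitmaps take $2\gamma w\le s/2$ bits, and the values of $\ell$ take $O(\gamma\log N)$ bits. The sums and counts take $O(\log(NT))$ bits, since every copy is counted only when $D=d\le N$. So the state fits in $s$ bits. The choice of $w\ge2$ and $L$ gives $L\le n$ and $L\le6\lceil\sqrt{\gamma n/s}\,\rceil$. We use two lemmas.

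\begin{lemma}
\label{lem:sweep}
Let $wL^2\ge n$, and feed \Sweep{} copies of at least $n$ samples in an order independent of their tags. No sample is accepted twice, and the number accepted stochastically dominates $\min\{\Bin(n,\frac1{2L}),\frac n{2L}\}$.
\end{lemma}

\begin{lemma}
\label{lem:conc}
Fix an arm $a$ and a round $t$. Let $F$ and $\hat\mu_a$ be the agent's count and average for $a$ at the start of that round. If no sample can be counted more than $f$ times, then for all $\varepsilon,m>0$,
\[
\PP\bigl[|\hat\mu_a-\mu_a|\ge\varepsilon,\ F\ge m\bigr]\le2e^{-\varepsilon^2m/(2f)}.
\]
\end{lemma}

Let $e_k$ be the probability that $v$ is $n$-supplied and pulls the worse arm in round $\gamma+k$, where $k\ge1$. Such a pull requires an error of at least $\Delta/2$ in one of the averages. By this round, the samples of the first $k$ rounds have finished traveling.

If $d=D$, both counts are at least $nk/4$. Lemma~\ref{lem:conc} with $f=D$ gives $e_k\le4e^{-\Delta^2nk/(32d)}$.

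Otherwise $L\le6d$. Fix an arm, and call a rich round \emph{productive} if its filter accepts at least $n/(4L)$ samples. Richness and the order of arrival are determined before the tags of the round are drawn. The binomial in Lemma~\ref{lem:sweep} has mean at least $1/2$. By the Paley--Zygmund inequality, each rich round is thus productive with conditional probability at least $1/12$. Apply a Chernoff bound to the first $\lceil k/4\rceil$ rich rounds. The probability that $v$ is $n$-supplied and that fewer than $k/96$ of the first $k$ rounds are productive is at most $e^{-k/384}$. Lemma~\ref{lem:conc} with $f=1$ and $m=nk/(384L)$ now gives
\[
e_k\le2e^{-k/384}+4e^{-c\Delta^2nk/d}.
\]
In both cases, $\Delta(\gamma+\sum_{k\ge1}e_k)\le C(\gamma\Delta+d/(n\Delta))$, which proves the theorem.

\subsection{Proof of Lemma~\ref{lem:sweep}}

Once the tag $(i,k)$ is accepted, bit $k$ stays set until $\ell$ exceeds $i$. So no tag is accepted twice.

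Consider the first arrivals of the first $n$ distinct samples. Call one a success if it is accepted, or if $\ell>L$ when it arrives. Its tag is independent of the history of the filter, and more than half of the bits are zero. Each therefore succeeds with conditional probability at least $1/(2L)$. If $\ell$ never exceeds $L$, every success is an acceptance. Otherwise $wL/2\ge n/(2L)$ samples were accepted.

\subsection{Proof of Lemma~\ref{lem:conc}}

Let sample $i$ of arm $a$ have reward $r_i$ and be counted $f_i$ times before round $t$. Expose the rounds in order. Within a round, expose first the arms pulled, then the tags, and then the rewards. By Section~\ref{sec:model}, and because each round has its own filter, $f_i$ is known before $r_i$ is exposed. Hoeffding's lemma and $f_i^2\le ff_i$ give
\[
\E\exp\Bigl(\lambda\sum_if_i(r_i-\mu_a)-\frac{\lambda^2fF}2\Bigr)\le1\qquad\text{for all real }\lambda.
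\]
For $\lambda=\varepsilon/f$, the exponent is at least $\varepsilon^2m/(2f)$ whenever $\hat\mu_a-\mu_a\ge\varepsilon$ and $F\ge m$. Apply Markov's inequality, and repeat with $-\lambda$.

\section{Proof of Theorem~\ref{thm:lower} -- Regret Lower Bound}
\label{app:lower}

We construct a random network and fix its wiring at the end. Note that $d\le n$, because $s\ge\gamma$.

\medskip
\noindent\emph{The agents.}
There are $n$ \emph{learners}, who hold the arms $a$ and $b$. The means are $\mu_a=\theta\in\{-\Delta,\Delta\}$ and $\mu_b=0$. Arm $a$ is supplied by $g=\lceil512n/d\rceil$ disjoint \emph{pools}, each consisting of $d+1$ sources who hold only $a$. It also has relays $(j,k)$ for $j\in[d]$ and $k\in[\gamma-1]$, who hold only a dummy arm. Arm $b$ has a disjoint, independently wired copy of these sources and relays. In total there are $O(n+\gamma d)$ agents.

\medskip
\noindent\emph{The network.}
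Time is divided into epochs of $\gamma$ rounds. The first $\gamma-1$ rounds of an epoch are \emph{collecting} rounds. In the $k$-th of them, relay $(j,k)$ is linked to one source from each pool, and to relay $(j,k-1)$ if $k\ge2$. In the last round, each relay $(j,\gamma-1)$ is linked to all learners. There are no other links.

A \emph{slot} is a pair consisting of a pool and a collecting round. Fix a Lipschitz function $\psi\ge0$ on the real line, supported on $[1/8,1/4]$, with $\int\psi^2=1$. Independently for each slot, draw
\begin{itemize}
\item a uniformly random ordering $\pi(0),\dots,\pi(d)$ of the pool,
\item a number $q$ with density $\psi^2$, and
\item switches $B_1,\dots,B_d$, which given $q$ are independent Bernoulli$(q)$ variables.
\end{itemize}
In this slot, relay $(j,k)$ is linked to $\pi(j)$ if $B_j=1$, and to the popular source $\pi(0)$ if $B_j=0$. We write $r_j$ for the reward of $\pi(j)$ in the slot's round.

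At the end of an epoch, every learner absorbs $d$ batches of samples of $a$. Batch $j$ contains one sample from each slot of the epoch, namely that of the source linked to path $j$. These samples have made at most $\gamma$ hops. The same holds for $b$. Learners have links only in rounds divisible by $\gamma$, so their own samples expire before they can reach a learner. Hence learners absorb nothing else, and their multiplicity is at most $d\le D$.

The number of distinct samples of $a$ delivered from a collecting round dominates $\Bin(gd,1/8)$, whose mean is at least $64n$. So collecting rounds fail to be rich independently, each with probability at most $e^{-8}$. More than half of the first $k$ fail with probability at most $2^ke^{-4k}$. At least $t/2$ of the first $t$ rounds are collecting. Summing over $k$ and both arms, the event $S$ that all learners are $n$-supplied has probability at least $7/8$. It depends only on the wiring.

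\medskip
\noindent\emph{The regret.}
Let $P_\theta$ be the law of this experiment when $\mu_a=\theta$. The main step is the following.

\begin{lemma}
\label{lem:main}
Let $|\theta|\le1/64$. Fix a time by which a learner with $s$ bits has read $m$ batches of samples of $a$, drawn from $J$ slots, and has made at most $J'$ pulls. The total variation distance between the laws of her state under $P_\theta$ and $P_0$ is at most
\[
C|\theta|\sqrt{J+J'+\min\{sm,\,Jd\}}.
\]
\end{lemma}

At the start of round $t$ we have $J\le g(t-1)$, $J'=t-1$ and $m\le(t-1)d/\gamma$. If $d=1$, then $Jd=J$. If $d\ge2$, then~\eqref{eq:d} gives $d\le2\sqrt{\gamma n/s}$, so $sm\le4(t-1)n/d$. In both cases the distance is at most $C|\theta|\sqrt{(t-1)n/d}$.

Put $t_0=\lceil cd/(n\Delta^2)\rceil$ with $c$ small. For $t\le t_0$, the laws of a learner's arm $A_t$ under $P_\Delta$ and $P_{-\Delta}$ are within distance $1/2$. (The lemma applies for each value of her random string.) Therefore
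\[
P_\Delta[A_t=b,\,S]+P_{-\Delta}[A_t=a,\,S]\ge\tfrac12-2\cdot\tfrac18=\tfrac14.
\]
Sum this over the learners and over $t\le\min\{T,t_0\}$. For one of the two signs and some wiring in $S$, the expected group regret is at least $n\Delta\min\{T,t_0\}/8$. This proves the theorem.

\subsection{Proof of Lemma~\ref{lem:main}}

We need a two-message form of the correlation inequality of~\cite{hlps,lcv}. It is proved in the next subsection.

\begin{lemma}
\label{lem:two}
Let $U$ be uniform on $\{0,1\}^h$, and let $M$ be jointly distributed with $U$. Let $X=U\oplus B$, where $B$ has independent coordinates and is independent of $(U,M)$. Let $M'$ be a function of $(M,X)$. Suppose that $M$ and $M'$ each take at most $2^s$ values. Let $Q$ and $Q'$ be the laws of $(U,M,M')$ when $\E B_i=p_i$ and $\E B_i=q_i$, respectively. If $q_i\in[1/8,1/4]$ and $|p_i-q_i|\le\varepsilon\le1/64$ for all $i$, then $\KL(Q\|Q')\le C\varepsilon^2s$.
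\end{lemma}

Condition on the learner's random string, on all tags, and on the wiring and reward tables of arm $b$. These are independent of everything else, and their law does not involve $\theta$. Her own pulls of $a$ read from a table of $J'$ independent rewards.

Define an auxiliary law $Q_\theta$ as follows. All rewards of $a$, including her own, are fair. In each slot, $\pi$ and $q$ are drawn as before. Given these and the rewards, the switches are independent with
\begin{equation}
\label{eq:tilt}
Q_\theta[B_j=1\mid\pi,q,r_0,\dots,r_d]=q(1+\theta r_0)(1+\theta r_j).
\end{equation}
Note that $Q_0=P_0$. We compare $P_\theta$ with $Q_\theta$, and then $Q_\theta$ with $Q_0$.

\medskip
\noindent\emph{Step 1: $P_\theta$ is close to $Q_\theta$, even with unlimited memory.}
What a slot contributes to the batches is a function of $\pi$, $r_0$ and the variables $O_j=B_jr_j\in\{-1,0,1\}$. Set $p=q$ under $P_\theta$, and $p=q(1+\theta r_0)$ under $Q_\theta$. Under \emph{both} laws, given $(\pi,r_0,p)$, the $O_j$ are independent and
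\[
\PP[O_j=x\mid\pi,r_0,p]=p\,\frac{1+\theta x}2\qquad(x=\pm1).
\]
Under both laws, $\pi$ is uniform and independent of $(r_0,p)$. So only the laws of $(r_0,p)$ differ. Their densities are
\[
\frac{1+\theta r_0}2\,\psi(p)^2
\qquad\text{and}\qquad
\frac1{2(1+\theta r_0)}\,\psi\Bigl(\frac p{1+\theta r_0}\Bigr)^2.
\]
Since $\psi$ is Lipschitz with bounded support, the square roots of these densities differ by $O(|\theta|)$ uniformly. The squared Hellinger distance is thus $O(\theta^2)$ per slot. It is also $O(\theta^2)$ per entry of the learner's table. Squared Hellinger distance is subadditive over independent components. Hence the laws of her whole input under $P_\theta$ and $Q_\theta$ are within total variation distance $C|\theta|\sqrt{J+J'}$.

\medskip
\noindent\emph{Step 2: $Q_\theta$ is close to $Q_0$ with small memory.}
Let $Z$ consist of the learner's table and of $\pi$, $q$ and all rewards in the $J$ slots. Its law under $Q_\theta$ does not depend on $\theta$. Given $Z$, the only randomness is in the switches. By~\eqref{eq:tilt}, their means under $Q_\theta$ and $Q_0$ differ by at most $|\theta|$. So the divergence between the two laws of all the switches is $O(\theta^2Jd)$. It remains to prove the bound $O(\theta^2sm)$ for the states.

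Let $M_0$ be her state just before the first batch of $a$, and $M_k$ her state after the $k$-th. Different batches use different switches, so given $Z$ the states form a Markov chain under both laws. By the chain rule, the divergence between the two laws of $(Z,M_0,\dots,M_m)$ equals
\begin{equation}
\label{eq:chain}
\sum_{k=1}^m\E_{Q_\theta}\,\KL\bigl(Q_\theta(M_k\mid Z,M_{k-1})\,\big\|\,Q_0(M_k\mid Z,M_{k-1})\bigr).
\end{equation}

Fix a term, and suppose that its batch comes from path $j$. Number the slots of its epoch $1,\dots,h$. In each of them, the batch holds the sample of one of two candidates, $\pi(0)$ and $\pi(j)$. Let $U_i=0$ if in slot $i$ the candidate with the smaller name is $\pi(0)$, and $U_i=1$ otherwise. Write $Z=(W,U)$, where $W$ records these pairs without their order and lists rewards by source name. Since the orderings are uniform, $U$ is uniform and independent of $W$.

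Let $B\in\{0,1\}^h$ collect the $j$-th switches of these slots. Then $X=U\oplus B$ says which candidate appears in each slot, so the batch is a function of $(W,X)$. The right side of~\eqref{eq:tilt} is \emph{symmetric} in the two candidates, so it is a function of $W$ alone. Given $W$, the vector $B$ therefore has independent coordinates and is independent of $(U,M_{k-1})$, and $M_k$ is a function of $(M_{k-1},X)$.

Apply Lemma~\ref{lem:two} given $W$, with $\varepsilon=|\theta|$ and with $(U,M_{k-1})$ distributed as under $Q_\theta$. It bounds each term of~\eqref{eq:chain} by $C\theta^2s$. The learner's state at the given time is a function of $(Z,M_m)$. Pinsker's inequality and Step~1 complete the proof.

\subsection{Proof of Lemma~\ref{lem:two}}

The argument follows the method of~\cite{hlps,lcv}. Information is measured in nats.

\medskip
\noindent\emph{Reduction to $q_i=1/2$.}
Mark each coordinate independently with probability $3/4$. On a marked coordinate, give $B_i$ mean $\frac43(q_i-\frac18)$ under both laws. On an unmarked one, give it mean $\frac12+4(p_i-q_i)$ under $Q$ and $\frac12$ under $Q'$. The overall means are then $p_i$ and $q_i$. The marks, and the values of $U$ and $B$ on marked coordinates, have the same law in both cases. By convexity it suffices to bound the divergence conditionally on them. We may thus assume that $q_i=1/2$ and $|p_i-1/2|\le4\varepsilon$.

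\medskip
\noindent\emph{A contraction bound.}
Let $V-A-A'$ be a Markov chain in which $A$ and $A'$ are bits. Suppose that, for each $y$, the probabilities $\PP[A'=y\mid A=0]$ and $\PP[A'=y\mid A=1]$ are within a factor $1+\eta$, where $\eta\le1$. Then
\begin{equation}
\label{eq:contract}
I(V;A')\le\eta^2I(V;A\mid A').
\end{equation}
Indeed, bounding $\KL$ by $\chi^2$ and then using Pinsker's inequality gives
\[
\KL(\PP_{A'|V=v}\|\PP_{A'})\le\eta^2\bigl(\PP[A=1\mid V=v]-\PP[A=1]\bigr)^2\le\tfrac{\eta^2}2\KL(\PP_{A|V=v}\|\PP_A).
\]
Average over $v$, use $I(V;A)=I(V;A')+I(V;A\mid A')$, and rearrange.

The channel from $U_i$ to $X_i$ has likelihood ratios at most $\kappa=(1+8\varepsilon)/(1-8\varepsilon)$. By Bayes' rule, the reverse channel has ratios at most $\kappa^2$, whatever the law of $U_i$. So~\eqref{eq:contract} applies in both directions with $\eta=\kappa^2-1\le42\varepsilon<1$.

\medskip
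\noindent\emph{Splitting into coordinates.}
All informations below are computed with $\E B_i=p_i$. The vector $X$ is uniform under both laws, and under $Q'$ it is independent of $(U,M)$. By data processing,
\[
\KL(Q\|Q')=I(M';U\mid M)+\E\,\KL\bigl(Q(M'\mid M)\,\|\,Q'(M'\mid M)\bigr)\le I(M';U\mid M)+I(M;X).
\]
Put $Y_i=(X_{<i},U_{>i})$. The chain rule gives
\begin{align*}
I(M';U\mid M)&\le\sum_i\bigl[I(X_{<i};U_i\mid M,U_{>i})+I(M';U_i\mid M,Y_i)\bigr],\\
I(M;X)&=\sum_i\bigl[I(M;X_i\mid Y_i)-I(U_{>i};X_i\mid M,X_{<i})\bigr],
\end{align*}
where the second line uses that $X_i$ is independent of $Y_i$. The sums $\sum_iI(X_{<i};U_i\mid M,U_{>i})$ and $\sum_iI(U_{>i};X_i\mid M,X_{<i})$ both equal $\sum_{k<i}I(X_k;U_i\mid M,X_{<k},U_{>i})$, so they cancel (Csisz\'ar's sum identity). Hence
\[
\KL(Q\|Q')\le\sum_i\bigl[I(M;X_i\mid Y_i)+I(M';U_i\mid M,Y_i)\bigr].
\]

Given $Y_i$, the chain $M-U_i-X_i$ is Markov. Given $(M,Y_i)$, the bit $X_i$ is still $U_i\oplus B_i$ with $B_i$ independent of $U_i$. Moreover, $M'$ is then a function of $X_i$ and the independent noise $B_{>i}$, so $M'-X_i-U_i$ is Markov. Applying~\eqref{eq:contract} to both terms yields
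\[
\KL(Q\|Q')\le\eta^2\sum_i\bigl[I(M;U_i\mid X_{\le i},U_{>i})+I(M';X_i\mid M,X_{<i},U_{\ge i})\bigr].
\]

The first term equals $I(M;U_i\mid X,U_{>i})$, because $B_{>i}$ is independent of all the other variables in it. These terms sum to $I(M;U\mid X)\le s\log2$. In the second term we may replace $X_i$ by $B_i$. Since $B_i$ is independent of $(M,U,B_{<i})$, that term is at most $I(M';B_i\mid M,U,B_{<i})$. These sum to $I(M';B\mid M,U)\le s\log2$. Thus $\KL(Q\|Q')\le2\eta^2s\log2$, as required.

\section{Proofs of Corollaries~\ref{cor:group} and~\ref{cor:stream}}

For Corollary~\ref{cor:group}, take $D=\infty$. Then $d=\Theta(\sqrt{\gamma n/s})$ and $\gamma d=O(n)$, so the instances of Theorem~\ref{thm:lower} belong to the class. In case~1 we have $n\gamma\Delta\le1/\Delta$ and $n\Delta T\ge d/\Delta$, so both theorems give order $d/\Delta$. In case~2, Theorem~\ref{thm:upper} and the trivial bound $\Delta T$ give regret $O(\gamma+\sqrt{Td/n})=O(\sqrt{Td/n})$ per agent. Theorem~\ref{thm:lower} with $\Delta=\frac1{64}\sqrt{d/(nT)}$ gives the matching group regret $\Omega(\sqrt{nTd})$.

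For Corollary~\ref{cor:stream}, put $d=\min\{D,\lceil\sqrt{n/s}\,\rceil\}$. If sample $i$ appears $f_i$ times, the average of all copies has variance at most $\sum_if_i^2/(\sum_if_i)^2\le D/n$. Alternatively, run one filter, with $w$ and $L$ chosen as for $\gamma=1$. The accepted set is independent of the values. If its size is $A$, the mean squared error is at most $\E[2/(A+1)]$. This is $O(L/n)$ by Lemma~\ref{lem:sweep} and the inequality $\E[1/(\Bin(n,p)+1)]\le1/(np)$. The better of the two estimators has error $O(d/n)$.

For the lower bound, stream the $d$ batches generated by a single collecting round in Appendix~\ref{app:lower}. They contain at most $g(d+1)\le C_0n$ distinct samples, and at least $n$ with probability at least $1-e^{-8}$. Apply Lemma~\ref{lem:main} with $J=g$, $J'=0$ and $m=d$. As before, $J+\min\{sm,Jd\}=O(n/d)$. For $\theta=c\sqrt{d/n}$, the laws of the estimate under $P_\theta$ and $P_{-\theta}$ are thus within distance $1/2$. For one of the two signs and some admissible pattern, the error is then at least $\theta$ with probability at least $1/8$. The mean squared error is $\Omega(d/n)$.

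\end{document}
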